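# COMPETITIVE EVENT TRIGGERS FOR DISTRIBUTED RESOURCE ALLOCATION WITH A VARYING PUBLIC DEMAND: COMMUNICATION VERSUS GRADIENT MEASUREMENT

Claude

*Autonomous unpublished manuscript*

We consider $N$ agents with private Lipschitz convex costs on boxes, who share $m$ resources. The total demand is public and changes arbitrarily, and the reports broadcast so far must certify a small duality gap at every demand. A trigger is compared with the least number $K$ of reports that certify gap $\varepsilon$, chosen with knowledge of all costs and demands.

Suppose that the agents can evaluate their own costs freely and share random numbers. We give a trigger that keeps the gap below $(1+\eta)\varepsilon$ and, with high probability, makes $O(\eta^{-1}m^3\log^2(mN/\eta\varepsilon))\,K$ broadcasts of values and gradients, for normalized data. A similar bound holds for every report format of bounded length.

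For one resource, a deterministic trigger needs only $O(\log(N/\varepsilon))\,K$ gradient measurements and broadcasts together. For five resources, every trigger needs $\varepsilon^{-1/12}K$ gradient measurements on some instance when $\varepsilon$ is small.

*Keywords:* distributed optimization, event-triggered strategy, resource allocation, competitive analysis

*Classification:* 90C25, 93A14, 68W27

## 1. INTRODUCTION

In distributed resource allocation, agents with private costs divide a demand among themselves at the least total cost. Yi, Hong and Liu [15] designed continuous-time algorithms that need no new initialization when the demand changes. Yu, Deng, Zhou and Zeng [16] equipped such an algorithm with two event triggers, one for communication and one for gradient measurement. They analyzed convergence and Zeno behavior, and illustrated the savings by simulation. Much of the literature follows this pattern (see [9, 11]). Worst-case counts of gradients and messages for a single problem are also known (see [5, 7, 13]).

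The appeal of an event trigger, however, is that it should act only when the situation at hand requires it. Neither Zeno-freeness nor a worst-case count expresses this. We ask whether a trigger can come close, for every set of costs and every demand trajectory, to the fewest events that would have sufficed in hindsight.

The closest results concern simpler settings. Yi and Zhang [14] give competitive rules for one sender whose receiver holds the last transmitted value. Daskalakis, Diakonikolas and Yannakakis [4] give a competitive analysis for approximating one planar convex curve. Clarkson [3] approximates a known polytope by iterative reweighting. Online covering algorithms [1, 8] combine reweighting with rounding, but they are run by one decision maker who sees all the available sets. We know of no competitive guarantee for event-triggered resource allocation.

The contributions of this paper concern Lipschitz convex costs on boxes and a public demand.

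(i) For communication, we give a randomized trigger whose ratio to the hindsight optimum is polynomial in $m$ and polylogarithmic in $N$ and $1/\varepsilon$ (Theorem 3.4). The demand may react to past allocations. The trigger uses a slightly larger tolerance, shared randomness and unrestricted local computation.

(ii) For one resource, we give a deterministic trigger with a logarithmic ratio for measurements and broadcasts simultaneously (Theorem 3.6). Its dependence on $\varepsilon$ is optimal among deterministic rules.

(iii) For five resources, we prove that the ratio for measurements is at least a power of $1/\varepsilon$, even if the demands are known in advance (Theorem 4.1). Thus the two kinds of events in [16] have fundamentally different limits.

Section 2 states the problem. Section 3 presents and analyzes the triggers. Section 4 constructs the example behind (iii), and Section 5 concludes.

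*Notations:* $\|\cdot\|_p$ is the $\ell_p$ norm. For a function $h$ on a box $X$, $h^*(p)=\max_{x\in X}(p^Tx-h(x))$. The number $\lceil a\rceil_\delta$ is the least multiple of $\delta$ that is at least $a$. Lipschitz constants refer to $\|\cdot\|_1$, and $C$ denotes absolute constants.

## 2. PRELIMINARIES AND PROBLEM STATEMENT

### 2.1. Graph theory

The agents $1,\dots,N$ are the vertices of an undirected graph $\mathcal G$. A *broadcast* is relayed to all agents along a spanning tree, at a cost of $N-1$ link messages. This cost is the same for a trigger and for its benchmark, so we count broadcasts.

### 2.2. Problem statement

For a total demand $D\in X_1+\dots+X_N$, the problem is

$$\phi(D)=\min\Big\{\sum_{i=1}^N f_i(x_i):\ x_i\in X_i,\ \sum_{i=1}^N x_i=D\Big\}.\tag{1}$$

Demands $D_1,D_2,\dots$ arrive one at a time.

**Assumption 2.1.** The graph is connected, and every agent observes the current total demand. The agents work in synchronous rounds, each long enough to deliver its broadcasts. The rounds caused by one demand end before the next demand arrives.

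**Assumption 2.2.** Each $X_i\subset\mathbb R^m$ is a public box on which $\|x\|_1\le R$. Each $f_i$ is convex and $G$-Lipschitz on $X_i$, and is fixed before any random choice is made. The tolerance satisfies $0<\varepsilon\le GR$.

A *report* of agent $i$ is a pair $v=(\underline v,\overline v)$ of convex $G$-Lipschitz functions on $X_i$ with

$$\underline v\le f_i\le\overline v\le\underline v+4GR.$$

A *format* specifies which pairs may be sent. The main example is the *first-order format*. It consists of a point $x$, the value $f_i(x)$ and a subgradient $g$ with $\|g\|_\infty\le G$, which give

$$\underline v(y)=f_i(x)+g^T(y-x),\qquad \overline v(y)=f_i(x)+G\|y-x\|_1 .$$

A *gradient measurement* at $x$ returns $f_i(x)$ and one such subgradient $g_i(x)$.

Let $S$ be a finite set of reports, and let $S_i\neq\emptyset$ be those of agent $i$. Put $\underline f_i^S=\max_{v\in S_i}\underline v$, and let $\overline f_i^S$ be the convex envelope of $\min_{v\in S_i}\overline v$. Replacing the costs in (1) by these functions gives bounds

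$$\underline F_S(D)\le\phi(D)\le\overline F_S(D).$$

Their difference is the *gap* of $S$ at $D$. A minimizer for $\overline F_S(D)$ meets the demand exactly and is optimal up to the gap. The benchmark is

$$K_t=\min\{|S|:\ \text{the gap of $S$ is at most $\varepsilon$ at each of }D_1,\dots,D_t\}.\tag{2}$$

Note that $K_t\ge N$.

**Lemma 2.3.** The envelope $\overline f_i^S$ is $G$-Lipschitz. Moreover, let $Q=[-G,G]^m$. For convex $G$-Lipschitz functions $h_i$ on $X_i$,

$$\min\Big\{\sum_i h_i(x_i):x_i\in X_i,\ \sum_i x_i=D\Big\}=\max_{p\in Q}\Big(p^TD-\sum_i h_i^*(p)\Big).\tag{3}$$

*Proof.* Write $x$ as a convex combination of points of $X_i$. To move $x$ to $y\in X_i$, treat one coordinate at a time and move all these points in the required direction within the box. Their mean displacement is $\|y-x\|_1$, which proves the first claim.

In the same way, a mismatch $D-\sum_i x_i$ can be removed with total displacement $\|D-\sum_i x_i\|_1$. Hence the constraint can be replaced by the penalty $\max_{p\in Q}p^T(D-\sum_ix_i)$. The minimax theorem gives (3). □

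**Remark 2.4.** In the first-order format, both $\underline f_i^S$ and $\overline f_i^S$ are admissible costs that agree with the reports. So the two bounds are the least and greatest optimal values consistent with $S$. Any method that confines each $\phi(D_1),\dots,\phi(D_t)$ to an interval of length $\varepsilon$ from first-order data therefore needs at least $K_t$ reports.

**Remark 2.5.** A *dictionary* of precision $\delta$ is a finite nonempty set $V_i$ of reports with the following property: for every report $w$ of agent $i$, some $v\in V_i$ satisfies $\underline v\ge\underline w-\delta$ and $\overline v\le\overline w+\delta$.

A format with $b$-bit messages has dictionaries of size at most $2^b$. For the first-order format, divide the pairs $(x,g)$ into cells on which $\|x-x'\|_1\le\delta/(2G)$ and $\|g-g'\|_\infty\le\delta/(2R)$. Keep one report from each occupied cell. Within a cell, the upper functions differ by at most $\delta$. The lower functions differ by

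$$[f_i(x)+g^T(x'-x)-f_i(x')]+(g-g')^T(y-x')\le\delta .$$

Thus $|V_i|\le2^b$ with $b=O(m\log(2+mGR/\delta))$.

## 3. DISTRIBUTED OPTIMIZATION ALGORITHMS

### 3.1. Event-triggered communication

In this subsection each agent knows its own cost, and only broadcasts are counted. Fix $\eta\in(0,1]$ and put

$$\delta=\frac{\eta\varepsilon}{20N},\qquad \ell=\ln\frac{2mNGR}{\eta\varepsilon}.$$

Agent $i$ keeps a private dictionary $V_i$ of precision $\delta$ and size at most $2^b$. Let $V$ be the disjoint union of the dictionaries, and put $J=\lceil b+\log_2N\rceil+3$.

Fix public grids $Y_i\subset X_i$ and $P\subset Q$, each with at most $(2+mGR/\delta)^m$ points. Every point of $X_i$ is within $\ell_1$ distance $\delta/G$ of $Y_i$, and every point of $Q$ is within $\ell_\infty$ distance $\delta/R$ of $P$.

A *call* is a subset of $V$ described by public inequalities, so each agent can determine its own part. Calls have two types, *direct* and *open*. For each type, every report has a counter, initially zero, and a private quota $q$. The quotas are drawn independently with

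$$\Pr(q\le j)=2^{j-J},\qquad j=1,\dots,J.\tag{4}$$

**Trigger.** A call increases by one the counter of its type for every report it contains. An agent broadcasts a report when one of its counters reaches the corresponding quota.

Initially, every agent broadcasts one report from its dictionary. Let $S$ be the set of reports broadcast so far. Let $B\subset S$ consist of the initial reports and those broadcast in response to direct calls.

While the gap of $S$ at the current demand $D$ exceeds $(1+\eta)\varepsilon$, the agents perform a round. A fair coin selects one of the following two steps. All random choices in a round are fresh and shared, and ties are broken by a fixed rule.

**Lower step.** Let $x$ be a minimizer for $\overline F_S(D)$. Define the affine functions

$$a_{iy}(\lambda)=\overline f_i^S(x_i)+\lambda^T(y-x_i)-\lceil\underline f_i^S(y)\rceil_\delta,\qquad y\in Y_i.\tag{5}$$

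Draw $(i,y)$ from the distribution of Lemma 3.2 below, with $\beta=\eta/4$ and $\Gamma_0=(1+\eta)\varepsilon-3N\delta$. Make the direct call

$$\{v\in V_i:\ \underline v(y)>\lceil\underline f_i^S(y)\rceil_\delta\}.\tag{6}$$

**Upper step.** Let $p\in P$ be nearest to a maximizer in (3) for $\overline F_S(D)$. Put

$$z_i=\Big\lceil\max_{v\in S_i}\overline v^*(p)\Big\rceil_\delta,\qquad u_i=\Big\lceil\max_{v\in B_i}\overline v^*(p)\Big\rceil_\delta,\qquad \Delta=N\delta+\sum_i(z_i-u_i).$$

Draw independent $\xi_i$ uniformly from $[0,1]$, and set $\tau_i=u_i+2\Delta\xi_i$. If $z_i>\tau_i$ for some $i$, take the first such $i$ and make the direct call

$$\{v\in V_i:\ \overline v^*(p)>u_i\}.\tag{7}$$

Otherwise make the open call

$$\bigcup_{i=1}^N\{v\in V_i:\ \overline v^*(p)>\tau_i\}.\tag{8}$$

When the rounds stop, the agents adopt a minimizer for $\overline F_S(D)$.

**Remark 3.1.** The inequalities defining a call depend only on public data, so announcing it requires no message. A direct call contains no report of $B$, and an open call contains no report of $S$. Hence no counter ever exceeds its quota.

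The quotas implement the weight doubling and randomized rounding of [1, 3]. The lower and upper steps serve to avoid a factor $N$ in the ratio.

The first lemma selects one agent whose lower bound is likely to need improvement. Its proof combines linear programming duality with a Helly argument, in the spirit of [2].

**Lemma 3.2.** Let $a_{iy}$ be finitely many affine functions with $\sum_i\max_y a_{iy}(\lambda)\ge\Gamma_0>0$ on $Q$, and let $0<\beta<1$. There is a distribution $\pi$ on the pairs $(i,y)$ such that

$$\pi\{(i,y):a_{iy}(\lambda)>\gamma_i\}\ge\frac{\beta}{m+1}$$

whenever $\lambda\in Q$, $\gamma_i\ge0$ and $\sum_i\gamma_i\le(1-\beta)\Gamma_0$.

*Proof.* Say that $(\lambda,\gamma)$ violates $(i,y)$ if $a_{iy}(\lambda)>\gamma_i$. Only finitely many sets of violated pairs can occur. If the lemma fails, the minimax theorem for matrix games gives a random admissible $(\lambda,\gamma)$ that violates each pair with probability at most some $\alpha<\beta/(m+1)$.

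Put $c=1/(1-(m+1)\alpha)$, and consider the convex sets

$$H_{iy}=\{\mu\in Q:\ a_{iy}(\mu)\le c\,\mathbb E\gamma_i\}.$$

Take any $m+1$ or fewer pairs. The event $E$ that none of them is violated has probability at least $1/c$. Since $\gamma_i\ge0$, each of these pairs satisfies

$$a_{iy}(\mathbb E[\lambda\mid E])\le\mathbb E[\gamma_i\mid E]\le c\,\mathbb E\gamma_i .$$

By Helly's theorem, all the sets $H_{iy}$ have a common point. At that point $\Gamma_0\le c(1-\beta)\Gamma_0<\Gamma_0$, a contradiction. □

The functions (5) satisfy the hypothesis. For $\lambda\in Q$, restricting $y$ to the grid loses at most $2\delta$ per agent, and rounding loses at most $\delta$. By (3),

$$\sum_i\max_ya_{iy}(\lambda)\ge\overline F_S(D)-\underline F_S(D)-3N\delta\ge\Gamma_0 .$$

The second lemma bounds the number of broadcasts by the number of bits needed to describe the calls.

**Lemma 3.3.** Consider one type of call. For each $T\ge1$, let $\mathcal A_T$ be a family of at most $M^T$ sequences of $T$ subsets of $V$, chosen independently of the quotas of that type. Let $s\ge1$. With probability at least $1-2^{-s}$, the following holds for all $T$: every sequence in $\mathcal A_T$ under which no counter exceeds its quota causes at most $T(1+\log_2M)+s+1$ broadcasts.

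*Proof.* Fix a sequence, and let $c_v$ be the number of its sets that contain $v$. Let $E$ be the event that $q_v\ge c_v$ for all $v$. On $E$, the number of broadcasts is $Z=|\{v:q_v=c_v\}|$. By independence,

$$\mathbb E[1_E\,2^Z]=\prod_{v\in V}\big(1-\Pr(q_v<c_v)+\Pr(q_v=c_v)\big).$$

By (4), a factor equals $1$ if $c_v=0$ or $2\le c_v\le J$. It equals $1+2^{1-J}$ if $c_v=1$, and it vanishes if $c_v>J$. Since $|V|\le2^{J-3}$, the product is at most $2$.

Markov's inequality gives

$$\Pr\big(E\text{ and }Z>T(1+\log_2M)+s+1\big)\le2^{-s}(2M)^{-T}.$$

Sum over the sequences and over $T$. □

**Theorem 3.4.** Let Assumptions 2.1 and 2.2 hold, and let the format have dictionaries of precision $\delta$ and size at most $2^b$. Each demand may depend on the entire past, but not on the random choices of future rounds.

For every $s\ge1$, with probability at least $1-3\cdot2^{-s}$, the following holds for all $t$ with $K_t<\infty$. The algorithm serves $D_1,\dots,D_t$ with gap at most $(1+\eta)\varepsilon$, and its numbers of rounds and broadcasts are at most

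$$C\eta^{-1}m^2\ell\,(JK_t+s).\tag{9}$$

For the first-order format, this is at most $C\eta^{-1}m^3\ell^2(K_t+s)$.

*Proof.* The proof has three steps.

**Step 1: A call has a good chance of meeting any valid certificate.**

Call a set $O\subset V$ *valid at $D$* if it contains a report of every agent and its gap at $D$ is at most $\varepsilon+2N\delta$. Fix such a set and the history before a round. We show that the call of this round meets $O$ with probability at least

$$\alpha=\frac{\eta}{8(m+1)}.$$

The argument $D$ is omitted below.

*Case 1: $\overline F_S<\overline F_O+4N\delta$.* Let $\lambda\in Q$ be a maximizer in (3) for $\underline F_O$, and put

$$\gamma_i=\overline f_i^S(x_i)-\lambda^Tx_i+(\underline f_i^O)^*(\lambda).$$

Then $\gamma_i\ge\overline f_i^S(x_i)-\underline f_i^O(x_i)\ge0$. Since $\Gamma_0=(1+0.85\eta)\varepsilon$,

$$\sum_i\gamma_i=\overline F_S-\underline F_O\le\varepsilon+6N\delta=(1+0.3\eta)\varepsilon\le(1-\eta/4)\Gamma_0 .$$

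By Lemma 3.2, a lower step draws a pair with $a_{iy}(\lambda)>\gamma_i$ with probability at least $2\alpha$. For such a pair,

$$\lambda^Ty-\lceil\underline f_i^S(y)\rceil_\delta>(\underline f_i^O)^*(\lambda)\ge\lambda^Ty-\underline f_i^O(y).$$

Hence the call (6) meets $O$.

*Case 2: $\overline F_S\ge\overline F_O+4N\delta$.* Put $o_i=\max_{v\in O_i}\overline v^*(p)=(\overline f_i^O)^*(p)$. The function maximized in (3) changes by at most $2NR$ times the $\ell_\infty$ change in $p$. Taking rounding into account, we obtain

$$p^TD-\sum_iz_i\ge\overline F_S-3N\delta,\qquad p^TD-\sum_io_i\le\overline F_O .$$

It follows that $\sum_i(o_i-z_i)\ge N\delta$, and therefore $\sum_i(o_i-u_i)\ge\Delta$.

Let $I=\{i:o_i>u_i\}$, and consider two events in an upper step.

- Some $i\in I$ has $o_i>\tau_i$. The individual probabilities $\min\{1,(o_i-u_i)/(2\Delta)\}$ sum to at least $1/2$. So this event has probability at least $1-e^{-1/2}$.
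- No $j\notin I$ has $z_j>\tau_j$. This event has probability at least $1-\sum_j(z_j-u_j)/(2\Delta)\ge1/2$.

The events are independent, so both occur with probability greater than $1/8\ge2\alpha$. Suppose they do. If the call is (7), its agent belongs to $I$, so it meets $O$. If the call is (8), it meets $O$ by the first event.

In either case, the fair coin selects the required step with probability $1/2$. This proves the claim.

**Step 2: The number of rounds.**

Fix $O\subset V$ with $|O|=k$. Let $Z_r=1$ if round $r$ does not take place, or $O$ is not valid at its demand, or its call meets $O$. Otherwise let $Z_r=0$. By Step 1, $Z_r=1$ has conditional probability at least $\alpha$ given the past.

Put $T_k=\lceil8(Jk+s)/\alpha\rceil$. Comparison with a binomial variable and the Chernoff bound give

$$\Pr\Big(\sum_{r\le T_k}Z_r\le2Jk\Big)\le e^{-\alpha T_k/8}\le e^{-Jk-s}.$$

There are at most $2^{Jk}$ sets of size $k$, and $\sum_{k\ge1}(2/e)^{Jk}\le1$ because $J\ge3$. Thus, with probability at least $1-e^{-s}$, the sum exceeds $2Jk$ for every $O$ and $k$.

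Assume this, and fix $t$. Replace each report of an optimal set in (2) by its dictionary approximation. The resulting set $O$ has size $k\le K_t$ and is valid at $D_1,\dots,D_t$.

If $T_k$ rounds took place on these demands, more than $2Jk$ calls would meet $O$. Each such call increases one of the $2k$ counters of $O$. By Remark 3.1 none of these counters exceeds $J$, a contradiction. Hence fewer than $T_{K_t}$ rounds take place.

**Step 3: The number of broadcasts.**

Give each round a label. A call (6) is labelled by $i$, $y$ and its threshold. A call (7) is labelled by $i$, $p$ and $u_i$. An open call is labelled only by $p$ and $\Delta$.

All values $\underline v(y)$ lie in $[f_i(y)-4GR,f_i(y)]$, and all values $\overline v^*(p)$ lie in $[f_i^*(p)-4GR,f_i^*(p)]$. The thresholds and $\Delta$ are multiples of $\delta$. So the labels belong to a fixed set of size

$$M\le3N(2+mGR/\delta)^m(2+4GR/\delta),\qquad\log_2M\le Cm\ell .$$

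A sequence of $T$ labels determines the direct calls, with an empty set for each open round. Lemma 3.3 therefore applies to the direct quotas.

For the open calls, condition on the direct quotas and on the numbers $\xi_i$ of all rounds, which may be drawn in advance. A sequence of labels now determines the set $B$ before each round. It therefore determines every $u_i$ and $\tau_i$ in an open round, and hence every open call. This gives at most $M^T$ sequences, independent of the open quotas. Lemma 3.3 applies again.

By Remark 3.1, the sequences that actually occur never exceed a quota. Thus, with probability at least $1-2\cdot2^{-s}$, the number of broadcasts after $T$ rounds is at most

$$N+2\big(T(1+\log_2M)+s+1\big)$$

for all $T$. Step 2 and $K_t\ge N$ give (9). In the first-order format, Remark 2.5 gives $J\le Cm\ell$. □

**Remark 3.5.** In the first-order format, reports on a fine grid certify all demands at once. So $K_t$ is bounded, and almost surely only finitely many events ever occur.

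For general formats, the product $b\cdot m\ell$ in (9) is close to necessary. Take $f_1=\|x\|_2^2$ on $[0,1]^m$ and $X_2=\{0\}$. Let the demands lie on a grid of mesh $2\sqrt\varepsilon$, which has $n\ge(4\varepsilon)^{-m/2}$ points. To a set $A$ of grid points associate the report with $\overline v=f_1$ whose lower function is the maximum of the tangent planes at $A$.

A demand then has gap zero if it lies in a reported set, and gap at least $4\varepsilon$ otherwise. This is online set cover with $n$ elements and $2^b$ sets. For $\log n\le2^b\le\exp(n^{1/3})$, the adversary of [1], which reacts to past choices, forces a ratio $\Omega(b\log n/(\log b+\log\log n))$.

### 3.2. Event-triggered gradient measurement

Now let $m=1$, and let the agents know their costs only through measurements. Every measurement is broadcast as a first-order report.

Agent $i$ keeps a partition of $X_i$ into dyadic subintervals with measured endpoints, as in the sandwich algorithm [12]. It starts from $X_i$ itself. Each interval has a credit, initially zero. For $I=[a,a']$, put

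$$\gamma_i(I)=(g_i(a')-g_i(a))(a'-a).$$

In each round, let $x$ be a minimizer for $\underline F_S(D)$, and let $I_i$ be an interval of the partition that contains $x_i$. Put $\Gamma=\sum_i\gamma_i(I_i)$.

If $\Gamma\le\varepsilon$, the agents adopt $x$. Otherwise each $I_i$ receives credit $\gamma_i(I_i)/\Gamma$. When the credit of an interval reaches $1$, its owner measures at the midpoint and replaces the interval by its two halves.

**Theorem 3.6.** Let Assumptions 2.1 and 2.2 hold with $m=1$ and the first-order format. For every demand sequence and every $t$, this rule serves $D_1,\dots,D_t$ with gap at most $\varepsilon$. It makes at most $C\ln(2NGR/\varepsilon)\,K_t$ measurements and broadcasts.

*Proof.* On $I_i$, the chord exceeds the tangent at the left endpoint by at most $\gamma_i(I_i)$. Hence

$$\sum_if_i(x_i)\le\sum_i\overline f_i^S(x_i)\le\underline F_S(D)+\Gamma\le\phi(D)+\Gamma .\tag{10}$$

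In particular, the gap is at most $\varepsilon$ when the rounds stop.

Let $O$ be optimal in (2), and put $c=2\varepsilon/N$. For $v\in O_i$, let $e_v=f_i-\underline v\ge0$. Say that $v$ *marks* a dyadic interval $I\subset X_i$ if

$$8\gamma_i(I)>c+\min_Ie_v .$$

**Step 1: Each report marks few intervals.**

Let $v$ have point $x_v$ and slope $g_v$. A marked interval of length $h$ satisfies $16Gh>c$. So at most $2\log_2(32NGR/\varepsilon)$ marked intervals contain $x_v$.

Next consider a marked interval $I=[a,a+h]$ with $a>x_v$. Extend $e_v$ to the right of $X_i$ with slope $2G$. The extension is convex and nondecreasing to the right of $x_v$.

Since $g_i(a)\ge g_v$, for almost every $y\in I^+=[a+h,a+2h]$ we have

$$\gamma_i(I)\le h\,e_v'(y),\qquad e_v(y)\le e_v(a)+2h\,e_v'(y).$$

As $I$ is marked, these inequalities give $c+e_v(y)\le10h\,e_v'(y)$. With $u=\ln(c+e_v)$, this reads $1/h\le10u'(y)$.

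Almost every $y$ belongs to at most one interval $I^+$ of each length. Summing a geometric series, the number of marked intervals to the right of $x_v$ is

$$\int\sum_I\frac{1_{I^+}(y)}{|I|}\,dy\le20\int_{x_v}^{x_v+4R}u'(y)\,dy\le20\ln\Big(1+\frac{4NGR}{\varepsilon}\Big).$$

The left side is symmetric. Thus each report marks at most $A=C\ln(2NGR/\varepsilon)$ intervals.

**Step 2: Marked intervals receive half of the credit.**

Consider a round with $\Gamma>\varepsilon$. Since $x$ is feasible and $\underline F_O(D)\ge\phi(D)-\varepsilon$, inequality (10) gives

$$\sum_i\min_{v\in O_i}e_v(x_i)\le\sum_if_i(x_i)-\underline F_O(D)\le\Gamma+\varepsilon .$$

The intervals $I_i$ marked by no report therefore contribute at most $(Nc+\Gamma+\varepsilon)/8\le\Gamma/2$ to $\Gamma$. So marked intervals receive credit at least $1/2$ in this round.

No interval ever accumulates credit $2$, and at most $AK_t$ intervals are marked. Hence there are at most $4AK_t$ such rounds. Each round distributes total credit $1$, and each bisection consumes credit at least $1$. The number of measurements is thus at most $2N+4AK_t$. □

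**Remark 3.7.** The logarithm of $1/\varepsilon$ cannot be removed. Take $X_1=X_2=[-R,R]$, $f_2=0$ and $D_1=0$. Then $K_1=2$, while serving $D_1$ requires minimizing $f_1$ to accuracy $\varepsilon$. For convex $G$-Lipschitz functions on an interval, deterministic methods need $\Omega(\log(GR/\varepsilon))$ first-order measurements to do this [10].

## 4. A LOWER BOUND EXAMPLE

The trigger of Section 3.1 uses each agent's knowledge of its own cost. The following example shows that acquiring the necessary knowledge can be far more expensive than communicating it.

**Theorem 4.1.** Let $N=2$ and $m=5$, and let $GR/\varepsilon$ be sufficiently large. There are boxes and a finite list of demands with the following property.

Consider any rule, possibly randomized, that knows the list and reaches gap at most $\varepsilon$ on it using first-order reports obtained by measurement. There are costs satisfying Assumption 2.2, and a number $K$, such that:

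- some $K$ measurements certify gap zero on the whole list;
- with probability at least $1/2$, the rule makes at least $(GR/\varepsilon)^{1/12}K$ measurements.

*Proof.* Let $n$ be the largest multiple of $8$ with $3200n^{11}\le GR/\varepsilon$. After rescaling variables and costs, we may assume

$$G=4n^3,\qquad R=20n^4,\qquad\varepsilon\le\frac1{40n^4}.$$

**Step 1: The construction.**

We use the point–line grid of Elekes [6]. Let $\Omega=\{1,\dots,n\}\times\{1,\dots,2n^2\}$, and consider the $n^3$ lines

$$L=\{(j,aj+a'):1\le j\le n\},\qquad1\le a\le n,\quad1\le a'\le n^2 .$$

Each point lies on at most $n$ lines, and two lines share at most one point. Define

$$\nu(j,k)=(j,k,j^2,jk,k^2),\qquad\Pi=\operatorname{conv}\nu(\Omega).$$

For each line $L$ and each point $w=(j_0,k_0)\in\Omega$, there are affine functions on $\mathbb R^5$ with

$$\psi_L(\nu(j,k))=(k-aj-a')^2,\qquad\psi_w(\nu(j,k))=(j-j_0)^2+(k-k_0)^2 .$$

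They are $G/2$-Lipschitz and nonnegative on $\Pi$. Moreover, $\psi_w\le5n^4$ on $\Pi$.

Let $W\subset\Omega$ contain each point independently with probability $\rho=16n^{-1}\ln n$. On $X_1=[0,4n^4]^5$ and $X_2=[-1,1]^5$, define

$$f_1(x)=\max\Big\{G\operatorname{dist}_1(x,\Pi),\ \max_{w\notin W}\big(\tfrac13-\psi_w(x)\big)\Big\},\qquad f_2(x)=G\|x\|_1 .$$

For each line $L$, let the demand $D_L$ be the midpoint of the images of its points with $j=n/4$ and $j=3n/4$. Then $\psi_L(D_L)=0$, and $\psi_w(D_L)\ge(n/4)^2$ for every $w$. Hence $\phi(D_L)=0$.

For each $x$, fix a nearest point $\bar x\in\Pi$ and a distribution $\mu_x$ on $\Omega$ with $\bar x=\mathbb E_{\mu_x}\nu$. Let $w(x)$ be an atom of largest mass. These choices do not depend on $W$.

If $\frac13-\psi_w(x)>G\operatorname{dist}_1(x,\Pi)$, then $\psi_w(\bar x)<\frac13$. This forces $\mu_x(w)>\frac23$, so $w=w(x)$. Let a measurement return $-\nabla\psi_{w(x)}$ when this happens and $w(x)\notin W$. Otherwise let it return a fixed subgradient of the distance term, chosen to be zero on $\Pi$. Let also $g_2(0)=0$.

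Thus a measurement of $f_1$ at $x$ depends on $W$ only through whether $w(x)\in W$.

**Step 2: A short certificate.**

On a line $L$, the map $\nu$ is an affine function of $(\zeta,\zeta^2)$, where $\zeta=(4j-2n)/n$. The demand $D_L$ corresponds to $(0,1)$.

Suppose that $\zeta_1\in[-2,-1]$, $\zeta_2\in[-\frac12,\frac12]$ and $\zeta_3\in[1,2]$. The barycentric coordinates of $(0,1)$ with respect to the points $(\zeta_i,\zeta_i^2)$ are

$$\frac{1+\zeta_{i'}\zeta_{i''}}{(\zeta_i-\zeta_{i'})(\zeta_i-\zeta_{i''})},\qquad\{i,i',i''\}=\{1,2,3\},$$

and all three are nonnegative.

Each of the three ranges contains at least $n/4$ points of $L$. So $W$ meets every range on every line, except with probability $3n^3e^{-\rho n/4}=3/n$. Call $W$ *good* if this holds and $|W|+1\le64n^2\ln n$. Since $\mathbb E|W|=32n^2\ln n$, the set $W$ is good with probability at least $3/4$ for large $n$.

For good $W$, measure $f_1$ on $\nu(W)$ and $f_2$ at $0$. All returned values and subgradients are zero, and every $D_L$ lies in $\operatorname{conv}\nu(W)$. So $K\le64n^2\ln n$ measurements certify gap zero on the whole list.

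**Step 3: No rule finds a short certificate.**

Say that a point $x$ *serves* $L$ if $f_1(x)+\psi_L(x)\le\varepsilon$. We first show that every line must be served by a measured point.

Let $\sigma$ be the least value of $f_1+\psi_L$ over the measured points. Since $\psi_L$ is $G/2$-Lipschitz, every upper function of agent 1 is at least $\sigma-\psi_L$, and so is their convex envelope. If $x_1+x_2=D_L$, then $\psi_L(x_1)\le f_2(x_2)$. Hence $\overline F_S(D_L)\ge\sigma$. As $\underline F_S(D_L)\le0$, a gap of at most $\varepsilon$ requires $\sigma\le\varepsilon$.

Next, we have $\psi_L(x)\ge\psi_L(\bar x)-\frac12f_1(x)$. A point that serves $L$ therefore satisfies

$$f_1(x)\le2\varepsilon,\qquad\mu_x(\Omega\setminus L)\le\psi_L(\bar x)\le\varepsilon .$$

In particular, every line served by $x$ contains $w=w(x)$.

If $x$ serves two lines, then $\mu_x(w)\ge1-2\varepsilon$, and so

$$\psi_w(x)\le10n^4\varepsilon+\varepsilon\le\tfrac{11}{40}.\tag{11}$$

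Because $f_1(x)\le2\varepsilon<\frac13-\frac{11}{40}$, this implies $w\in W$.

Consequently, $T$ measurements serve at most $T+nH$ lines, where $H$ is the number of distinct points $w(x)\in W$ that they examine. By Step 1, each newly examined point belongs to $W$ with conditional probability $\rho$. Thus $\mathbb EH\le\rho T$ for the first $T$ measurements.

Take $T=\lfloor n^3/(128\ln n)\rfloor$. Serving all $n^3$ lines requires $H\ge n^2/2$, which has probability at most $1/4$ by Markov's inequality. So with probability at least $1/2$, the set $W$ is good and the rule makes more than $T$ measurements. By averaging, the rule does so with probability at least $1/2$ for some fixed good $W$.

The resulting ratio is at least $n/(8192\ln^2n)$. Since $GR/\varepsilon<3200(n+8)^{11}$, this exceeds $(GR/\varepsilon)^{1/12}$ for large $n$. □

**Remark 4.2.** The example also shows that reporting the exact optimum whenever the gap is too large is not competitive. The point $D_L$ violates (11), so it serves only its own line, and that rule sends $n^3$ reports. The trigger of Theorem 3.4, run with tolerance $\varepsilon/2$ and $\eta=1$, sends $O(n^2\log^3n)$ reports with high probability.

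## 5. CONCLUSIONS

We have compared event triggers for resource allocation with the shortest duality-gap certificate available in hindsight, for Lipschitz convex costs on boxes and a public demand. When agents know their own costs and share randomness, communication can be kept within a factor polynomial in $m$, $1/\eta$ and $\log(NGR/\varepsilon)$ of this optimum, at tolerance $(1+\eta)\varepsilon$. Gradient measurement admits a logarithmic ratio for one resource, but no polylogarithmic ratio for five.

The cases $m=2,3,4$ remain open for measurement, as does the best power of $m$ for communication. Our dictionaries are exponentially large in $m$, and an efficient implementation of the communication trigger would be of interest.
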